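# Approximate counting and sampling of feasible policies in constrained Markov decision processes with few hub states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random search for a constrained Markov decision process (CMDP) needs feasible policies, and these can form an exponentially small part of the policy space. This paper gives a randomized algorithm that approximately counts, and almost uniformly samples, the feasible stationary deterministic policies of a finite CMDP with one discounted constraint. It applies when, under each feasible policy, some set of at most $k$ "hub" states contains the initial states and all but at most one successor of every reachable state. For fixed $k$, the running time is polynomial in the input length and the inverse accuracy. The discount factor is part of the input, and the constraint is met exactly. The case $k=1$ includes deterministic dynamics on any directed graph with one initial state. Both tasks are NP-hard when $k$ is unrestricted, and W[1]-hard in $k$. The analysis rests on a correlation inequality valid in every finite discounted MDP: if a policy's actions are drawn independently, its values at different states are positively associated.

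*Keywords:* Markov decision processes; Random search; Approximate counting; Constrained optimization

## 1. Introduction

Let a finite CMDP have a set $X$ of $n$ states, admissible action sets $A(x)$, transition probabilities $P^a_{xy}$, and an initial distribution $\delta$. A policy $\pi$ selects one action $\pi(x)\in A(x)$ at each state, and $\Pi$ denotes the set of policies. For a cost function $D$ and a discount factor $\beta\in(0,1)$, put

$$J^\pi(x)=E\Big[\sum_{t=0}^\infty\beta^tD(X_t,\pi(X_t))\,\Big|\,X_0=x\Big],\qquad J^\pi_\delta=\sum_x\delta(x)J^\pi(x).$$

The objective $V^\pi_\delta$ is defined in the same way from a reward function and a discount factor $\gamma\in(0,1)$. It is to be maximized over the feasible set

$$\Pi_f=\{\pi\in\Pi:J^\pi_\delta\le\kappa\}.$$

We assume $\Pi_f\neq\emptyset$. This can be tested by computing a minimum-cost policy with linear programming.

Let $d(\pi)=\prod_xd(\pi(x)|x)$ be a product distribution with full support, and let $q=d(\Pi_f)$. Our problem is to estimate $q$ with small *relative* error and to sample from $d(\cdot\,|\,\Pi_f)$. For uniform $d$, this means counting the feasible policies and sampling them uniformly. All data are rational, and $I$ denotes their binary length.

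Maximizing $V_\delta^\pi$ over $\Pi_f$ is NP-hard (Feinberg, 2000). Exact methods use policy search (Chang, 2014) or integer programming (Delgrange et al., 2020). The approximation scheme of McMahan (2024) concerns finite horizons and history-dependent policies. Chang (2015) proposed a random search that draws policies from a fixed distribution, discards the infeasible ones, and combines the rest by multi-policy improvement. With distribution $d$, that method spends $1/q$ draws on average for each feasible sample, and $1/q$ can be exponential in $n$.

This cost is known to be avoidable in some acyclic problems. If the states form a chain, $\Pi_f$ is the solution set of a knapsack inequality. Exact counting is then #P-hard, but approximate counting and sampling take polynomial time (Dyer, 2003; Morris & Sinclair, 2004; Gopalan et al., 2011). Mihalák et al. (2016) treat paths of bounded weight in acyclic graphs.

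Cycles create a different difficulty, because a stationary policy must repeat its action when a state recurs. With deterministic transitions, it is already NP-hard to decide whether some feasible policy visits a prescribed state. To see this, charge a single unit of cost there and choose $\kappa$ so that only a Hamiltonian path arrives late enough. We know of no earlier polynomial-time counting or sampling scheme for deterministic CMDPs with arbitrary cycles.

To state our results, let $X_\pi$ be the set of states reachable from $\operatorname{supp}\delta$ under $\pi$. Call $H\supseteq\operatorname{supp}\delta$ a *hub set* of $\pi$ if every state of $X_\pi$ has, under $\pi$, at most one successor outside $H$. The CMDP has *hub number at most $k$* if every feasible policy has a hub set of size at most $k$. The set may depend on the policy. Examples are:

- deterministic dynamics with at most $k$ initial states;
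- replacement-type models that start in a set of $k$ reset states, and in which each action leads randomly either to one next state or to a reset state;
- models with boundedly many initial states in which each policy reaches boundedly many random transitions, each with boundedly many outcomes.

For hub number at most $k$, we count and sample to accuracy $\varepsilon$ in time $I^{O(k)}\varepsilon^{-O(1)}$ (Theorem 2). The bound contains neither $1/q$ nor $1/(1-\beta)$. Under standard complexity assumptions, the restriction on $k$ cannot be dropped, and the exponent must grow with $k$ (Theorem 3). The main tool is a correlation inequality that needs no restriction on the transitions (Theorem 1).

## 2. Positive correlation of policy values

It is convenient to allow termination. A *system* assigns to each state–action pair an affine map

$$T_{x,a}f=c(x,a)+\sum_yg(x,a,y)f(y),\qquad g\ge0,\quad\sum_yg(x,a,y)\le\beta .$$

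The CMDP is the system with $c=D$ and $g=\beta P$. A state $y$ is a *successor* of $(x,a)$ if $g(x,a,y)>0$. An action with no successor is *terminal*.

The operator $(T_\pi f)(x)=T_{x,\pi(x)}f$ is a monotone contraction, and its fixed point is denoted by $J^\pi$. Iteration gives

$$T_\pi f\le f\ \Rightarrow\ J^\pi\le f,\qquad T_\pi f\ge f\ \Rightarrow\ J^\pi\ge f. \tag{1}$$

Which of two actions is cheaper depends on the actions used elsewhere. Thus $J^\pi$ need not be monotone under any fixed ordering of the actions. Nevertheless, it has the *law* of a monotone function of independent variables. Related changes of variables appear in the equivalence of threshold and triggering models (Kempe et al., 2003) and in the refined index of a unique sink orientation (Gärtner et al., 2008).

**Theorem 1.** *In any system, for any product distribution $d$ and any downward closed sets $E_1,\dots,E_m\subseteq\mathbb R^X$,*

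$$d\{\pi:J^\pi\in E_1\cap\dots\cap E_m\}\ \ge\ \prod_{i=1}^m d\{\pi:J^\pi\in E_i\}.$$

**Proof.** For $u\in(0,1]^X$, define a quantile version of the Bellman operator by

$$(Q_uf)(x)=\min\big\{z:\ d(\{a:T_{x,a}f\le z\}\,|\,x)\ge u_x\big\}.$$

It is nondecreasing in both $f$ and $u$. Changing $f$ by at most $\eta$ in the sup norm changes every $T_{x,a}f$, and hence the quantile, by at most $\beta\eta$. So $Q_u$ has a unique fixed point $G_u=\lim_tQ_u^t0$, and $G_u$ is nondecreasing in $u$.

Let $U$ have independent uniform coordinates. For fixed $f$, the variables $(Q_Uf)(x)$ are independent, and each is distributed as $T_{x,a}f$ with $a\sim d(\cdot|x)$. By uniqueness of fixed points,

$$\Pr(G_U=f)=\prod_xd(\{a:T_{x,a}f=f(x)\}\,|\,x)=d\{\pi:J^\pi=f\}.$$

The right side sums to one over finitely many $f$, so $G_U$ and $J^\pi$ have the same law. The events $\{G_U\in E_i\}$ are decreasing in $U$. By Harris' inequality, decreasing events of independent real variables occur jointly with probability at least the product of their probabilities (Harris, 1960; Esary et al., 1967). ∎

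We will apply Theorem 1 to *stopped* systems. For $K\subseteq X$ and $w\in\mathbb R^K$, the system stopped at $(K,w)$ has the maps

$$T^w_{x,a}f=c(x,a)+\sum_{y\in K}g(x,a,y)w(y)+\sum_{y\notin K}g(x,a,y)f(y).$$

Its values are denoted by $J^\pi_w$. States of $K$ keep their actions, but they are no longer successors of any state.

**Lemma 1.** *For every policy $\pi$:*

*(a) If $J_w^\pi\le w$ on $K$, then $J^\pi\le J^\pi_w$ on $X$.*

*(b) If $w=J^\pi|_K$, then $J^\pi_w=J^\pi$.*

*(c) If $K=\{v\}$ and $w(v)=z$, then $J^\pi(v)\le z$ if and only if $J^\pi_w(v)\le z$.*

**Proof.** In (a), $T_\pi J_w^\pi\le T^w_\pi J^\pi_w=J^\pi_w$, so (1) applies. In (b), $J^\pi$ is a fixed point of $T^w_\pi$.

The "if" part of (c) follows from (a). Conversely, let $J^\pi(v)\le z$ and put $f=J^\pi+(z-J^\pi(v))\mathbf 1$. Since $f(v)=z$, we have $T^w_\pi f=T_\pi f\le f$. Hence $J^\pi_w(v)\le f(v)=z$. ∎

## 3. Sampling along a single trajectory

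Throughout, distances between distributions are in total variation. We turn estimators into samplers as follows.

**Lemma 2.** *Let $m$ be a measure of total mass $p>0$ on a finite set. Let $\hat m$ be a random nonnegative measure with $E\hat m=m$ and total mass $\hat p$. Draw a point from $\hat m/\hat p$, returning an arbitrary output if $\hat p=0$. The law of the output is within $E|\hat p-p|/p$ of $m/p$.*

**Proof.** Given $\hat m$, the $\ell_1$ distance between the output law and $\hat m/p$ is $|1-\hat p/p|$. Take expectations. ∎

Call a system *thin* if every state–action pair has at most one successor. In this section the system is thin, and

$$q(v,z)=d\{\pi:J^\pi(v)\le z\}.$$

Fix an initial state $s$ and a budget $b$. Let $\lambda=O(I)$ be a positive integer with $2^{-\lambda}\le\min_\pi d(\pi)$.

A *path* from $s$ is a sequence $\sigma=(x_0,a_0,\dots,a_{\ell-1},x_\ell)$ with distinct states, where $x_0=s$ and $x_{i+1}$ is the successor of $(x_i,a_i)$. Its length is $|\sigma|=\ell$, its end is $e(\sigma)=x_\ell$, and its mass is $d(\sigma)=\prod_{i<\ell}d(a_i|x_i)$. Its *remaining budget* is $b(\sigma)=b_\ell$, where

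$$b_0=b,\qquad b_{i+1}=\frac{b_i-c(x_i,a_i)}{g(x_i,a_i,x_{i+1})}.$$

For a policy that uses the actions of $\sigma$,

$$J^\pi(s)\le b\iff J^\pi(e(\sigma))\le b(\sigma). \tag{2}$$

Let $F(\sigma)$ be the total mass of the paths $\sigma'$ with $e(\sigma')=e(\sigma)$ and $b(\sigma')\ge b(\sigma)$. A policy follows at most one path to a given end, so $F(\sigma)$ is the probability of following one of these paths.

Positive numbers $m_1,\dots,m_r$ with partial sums $S_i$ satisfy

$$\sum_i m_i/S_i\le1+\ln(S_r/m_1), \tag{3}$$

because $m_i/S_i\le\ln(S_i/S_{i-1})$ for $i\geq2$. Ordering the paths with each end by decreasing budget gives

$$\sum_\sigma d(\sigma)/F(\sigma)\le B:=n(1+\lambda). \tag{4}$$

The next inequality would follow from independence in an acyclic system. Theorem 1 makes it true even when paths into a state overlap continuations from that state.

**Lemma 3.** *Every path satisfies $F(\sigma)\,q(e(\sigma),b(\sigma))\le q(s,b)$.*

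**Proof.** This is immediate if $|\sigma|=0$. Otherwise put $v=e(\sigma)$ and $z=b(\sigma)$, and stop the system at $K=\{v\}$ with $w(v)=z$.

A policy following any path counted in $F(\sigma)$ has $J_w^\pi(s)\le b$, so this event has probability at least $F(\sigma)$. The event $J^\pi_w(v)\le z$ has probability $q(v,z)$ by Lemma 1(c). By Lemma 1(a), the two events together imply $J^\pi(s)\le b$. Apply Theorem 1 to the stopped system. ∎

We now grow paths while randomly discarding most of them.

**Procedure** $\mathrm{Prune}(s,b,N)$. Give the path of length zero weight $W=1$. For $\ell=1,\dots,n-1$:

1. Form all one-step extensions of the paths of length $\ell-1$ that have positive weight, keeping only those with distinct states. If $\sigma$ extends $\sigma^-$ by action $a$, put $W'(\sigma)=W(\sigma^-)\,d(a|e(\sigma^-))$.
2. Let $S(\sigma)$ be the sum of $W'(\sigma')$ over the extensions $\sigma'$ with the same end as $\sigma$ and with $b(\sigma')\ge b(\sigma)$.
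3. If $W'(\sigma)\ge S(\sigma)/N$, put $W(\sigma)=W'(\sigma)$. Otherwise, independently, put $W(\sigma)=S(\sigma)/N$ with probability $NW'(\sigma)/S(\sigma)$, and $W(\sigma)=0$ with the remaining probability.

Paths that are never formed have $W=W'=0$.

Unbiased pruning is standard in particle methods (Fearnhead & Clifford, 2003). Related population algorithms were used by Aldous and Vazirani (1994), and for counting by Arenas et al. (2021) and Feng and Guo (2024). Here the threshold depends on a path's rank in remaining budget, and Lemma 3 controls the error.

**Lemma 4.** *We have $EW(\sigma)=d(\sigma)$, and the expected number of paths of positive weight is at most $n^2N(\lambda+2)$. Further, let $f\ge0$ be a function on paths, and put*

$$h(\sigma)=\frac1{d(\sigma)}\sum_{\omega\text{ beginning with }\sigma}d(\omega)f(\omega),$$

*where $\omega=\sigma$ is included. If $h(\sigma)\le q(e(\sigma),b(\sigma))$ for all $\sigma$, then*

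$$E\Big|\sum_\sigma (W(\sigma)-d(\sigma))f(\sigma)\Big|\le\theta\,q(s,b),\qquad\theta:=n\sqrt{B/N}.$$

**Proof.** Step 3 preserves conditional means, so $EW(\sigma)=EW'(\sigma)=d(\sigma)$ by induction.

A positive $W'(\sigma)$ is at least $d(\sigma)\ge2^{-\lambda}$. Fix a length and an end, and let $\bar S$ be the total of the corresponding weights $W'$. By (3), the conditional expected number of survivors is at most

$$N\sum W'(\sigma)/S(\sigma)\le N(1+\lambda+\bar S).$$

Since $E\bar S\le1$, the size bound follows.

For the error bound, define

$$Y_\ell=\sum_{|\sigma|<\ell}W(\sigma)f(\sigma)+\sum_{|\sigma|=\ell}W(\sigma)h(\sigma).$$

Then $Y_0=\sum d(\sigma)f(\sigma)$ and $Y_{n-1}=\sum W(\sigma)f(\sigma)$. Expanding $h$ by one step gives

$$Y_\ell-Y_{\ell-1}=\sum_{|\sigma|=\ell}(W(\sigma)-W'(\sigma))h(\sigma).$$

Put

$$M_\ell=\sum_{|\sigma|=\ell}\frac{W'(\sigma)}{F(\sigma)},\qquad Z_\ell=\sum_{|\sigma|=\ell}W'(\sigma)h(\sigma).$$

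We have $EM_\ell\le B$ by (4), and $EZ_\ell\le Y_0\le q(s,b)$.

Every $\sigma'$ counted in $S(\sigma)$ has $F(\sigma')\le F(\sigma)$, so $S(\sigma)\le M_\ell F(\sigma)$. Lemma 3 therefore gives $S(\sigma)h(\sigma)\le M_\ell\, q(s,b)$.

Given the earlier rounds, the differences $W(\sigma)-W'(\sigma)$ are independent and centered, with variances at most $W'(\sigma)S(\sigma)/N$. The conditional variance of $Y_\ell-Y_{\ell-1}$ is thus at most $M_\ell Z_\ell\, q(s,b)/N$. By the Cauchy–Schwarz inequality, used twice,

$$E|Y_\ell-Y_{\ell-1}|\le\sqrt{q(s,b)/N}\;E\sqrt{M_\ell Z_\ell}\le q(s,b)\sqrt{B/N}.$$

Sum over $\ell$. ∎

The *run* of a policy from $s$ is its restriction to the states reached from $s$. The mass of a run is the product of its action probabilities. Call a run *good* if it gives $J^\pi(s)\le b$. The good runs have total mass $q(s,b)$.

**Proposition 1.** *For a thin system, a state $s$, a rational $b$ and $\varepsilon\in(0,1)$, a randomized algorithm with running time polynomial in the input length and $1/\varepsilon$ returns:*

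- *an estimate of $q(s,b)$ that has relative error at most $\varepsilon$ with probability at least $1-\varepsilon$, and is always zero if $q(s,b)=0$;*
- *if $q(s,b)>0$, a run whose law is within $\varepsilon$ of $d$ conditioned on the good runs.*

**Proof.** A run either ends with a terminal action or enters a cycle. Let $v$ be the state of the terminal action, or the first state on the cycle. The run splits uniquely as $(\sigma,\omega,a)$, where $\sigma$ is the path from $s$ to $v$, $\omega$ is a path from $v$, and $a$ is the action at the end of $\omega$. Either $\omega$ has length zero and $a$ is terminal, or $a$ leads back to $v$.

Run $\mathrm{Prune}(s,b,N)$. For each surviving $\sigma$, independently run $\mathrm{Prune}(e(\sigma),b(\sigma),N)$, obtaining weights $W_\sigma$. Whenever $(\sigma,\omega,a)$ is the splitting of a good run, give that run the weight

$$W(\sigma)\,W_\sigma(\omega)\,d(a|e(\omega)).$$

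Its expected weight equals its mass. Let $\hat q$ be the total weight.

Let $f_\sigma(\omega)$ be the sum of $d(a|e(\omega))$ over the actions $a$ for which $(\sigma,\omega,a)$ splits a good run. Put $f(\sigma)=\sum_\omega d(\omega)f_\sigma(\omega)$. We check the hypothesis of Lemma 4 at both stages.

*First stage.* Consider the good runs whose first component begins with $\sigma$. Removing $\sigma$ leaves distinct complete runs from $e(\sigma)$, each of value at most $b(\sigma)$ by (2). Their total mass is $h(\sigma)$. Hence $h(\sigma)\le q(e(\sigma),b(\sigma))$.

*Second stage.* Fix $\sigma$, put $v=e(\sigma)$ and $z=b(\sigma)$, and stop the system at $v$ with value $z$. This changes neither the paths from $v$ nor their budgets. If $(\sigma,\omega',a)$ splits a good run, then by Lemma 1(c), $(\omega',a)$ is a terminating run of value at most $z$ in the stopped system.

Among these runs, consider those that begin with a given $\omega$. Removing $\omega$ leaves distinct complete runs from $e(\omega)$, each of stopped value at most the remaining budget of $\omega$. Thus Lemma 4 applies to $f_\sigma$ in the stopped system. By Lemma 1(c), its error bound is $\theta q(v,z)$.

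Combining the stages and using Lemma 3 and (4),

$$E|\hat q-q(s,b)|\le\theta q(s,b)+\theta\sum_\sigma d(\sigma)\,q(e(\sigma),b(\sigma))\le\theta(1+B)\,q(s,b).$$

Choose $N$, of polynomial magnitude, so that $\theta(1+B)\le\varepsilon^2/4$. Markov's inequality and Lemma 2 give both guarantees, with failure probability and sampling error at most $\varepsilon/4$.

The expected total number of survivors has a polynomial bound by Lemma 4. Abort, with estimate zero, if that bound is exceeded by a factor $4/\varepsilon$. This has probability at most $\varepsilon/4$. All numbers have polynomial length. In particular, weights at length $\ell$ have denominators dividing $(N\Delta)^\ell$, where $\Delta$ is a common denominator of the action probabilities. ∎

Drawing the actions outside the run independently from $d$ now solves the problem for deterministic CMDPs with one initial state.

## 4. Sampling with hub states

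Assume that the CMDP has hub number at most $k$. We cut each feasible policy into at most $2k$ runs. The values of these runs depend on one another, so we will sample the runs jointly.

A *skeleton* of $\pi$ is a hub set $K\subseteq X_\pi$ such that every state of $X_\pi\setminus K$ has exactly one predecessor in $X_\pi$ under $\pi$.

Every feasible policy has a skeleton of size at most $2k$. Indeed, take a hub set $H$ of size at most $k$, which we may assume lies in $X_\pi$. At most $|X_\pi|$ arcs lead from $X_\pi$ to $X_\pi\setminus H$, and each state of $X_\pi\setminus H$ receives at least one. Hence at most $|H|$ of these states receive two or more. Add them to $H$.

Let $\mathcal K$ be the family of sets of size at most $2k$ that contain $\operatorname{supp}\delta$. Let $K(\pi)$ be the first skeleton of $\pi$ in a fixed ordering of $\mathcal K$. It depends only on the restriction of $\pi$ to $X_\pi$.

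Fix $K\in\mathcal K$, and put $\Gamma=\max|D|/(1-\beta)$. Replace every action with two or more successors outside $K$ by a terminal action of cost $\Gamma$. Write $\tilde J^\pi$ for the resulting values. Since $J^\pi\le\Gamma$, (1) gives

$$J^\pi\le\tilde J^\pi. \tag{5}$$

Stopping the modified system at $(K,w)$ makes it thin. Its set $\mathcal R_x$ of runs from $x\in K$ does not depend on $w$, and the masses $d$ form a probability distribution on $\mathcal R_x$.

The value of a run $\xi\in\mathcal R_x$ is an affine function $L_\xi(w)$ of polynomial encoding length. Its linear coefficients are nonnegative and sum to at most $\beta$, and it maps $[-\Gamma,\Gamma]^K$ into $[-\Gamma,\Gamma]$. These properties follow from (1) with constant functions $f$. Thus each tuple $\rho=(\rho_x)_{x\in K}$ of runs has a unique fixed point $w_\rho\in[-\Gamma,\Gamma]^K$ with

$$w_\rho(x)=L_{\rho_x}(w_\rho),\qquad x\in K.$$

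Put $d(\rho)=\prod_xd(\rho_x)$, and define

$$\mathcal S_x(\rho)=\{\xi\in\mathcal R_x:L_\xi(w_\rho)\le w_\rho(x)\},\qquad r_x(\rho)=d(\mathcal S_x(\rho)).$$

Since $\rho_x\in\mathcal S_x(\rho)$, we have $2^{-\lambda}\le r_x(\rho)\le1$. Call $(K,\rho)$ *proper* if $\rho$ consists of the runs of a feasible policy $\pi$ with $K(\pi)=K$.

**Lemma 5.** *The sets of policies extending the proper pairs partition $\Pi_f$, and the set belonging to $(K,\rho)$ has mass $d(\rho)$. Every proper pair satisfies*

$$\prod_{x\in K}r_x(\rho)\le q. \tag{6}$$

**Proof.** Let $\pi$ be feasible with $K(\pi)=K$. Its runs from $K$ stay in $X_\pi$ and use no modified action. They cover $X_\pi$, because any path from $\operatorname{supp}\delta$ follows one of these runs after its last visit to $K$.

The runs are also disjoint. Otherwise, the first state of one run that lies on another would be outside $K$ and would have two predecessors in $X_\pi$.

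Thus $\rho$ specifies exactly the restriction of $\pi$ to $X_\pi$. This restriction determines both $K(\pi)$ and feasibility, which proves the first assertion.

We have $\tilde J^\pi=J^\pi$ on $X_\pi$, so Lemma 1(b) gives $w_\rho=J^\pi|_K$. Write $w=w_\rho$. By Theorem 1, a policy $\pi'\sim d$ satisfies $\tilde J_w^{\pi'}\le w$ on $K$ with probability at least $\prod_xr_x(\rho)$. For any such policy, (5) and Lemma 1(a) give $J^{\pi'}\le w$ on $K$. Hence $J_\delta^{\pi'}\le J^\pi_\delta\le\kappa$. ∎

Properness can be tested in time $I^{O(k)}$: check that the runs are disjoint, extend them to any policy $\pi$, and check feasibility and $K(\pi)=K$.

Inequality (6) suggests proposing $\rho$ with probability roughly proportional to $d(\rho)/\prod_xr_x(\rho)$. We achieve this by drawing many runs and taking their cheapest combination. This is a form of multi-policy improvement, and its analysis follows the random sampling argument of Clarkson and Shor (1989).

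**Trial.**

1. Draw $K$ uniformly from $\mathcal K$.
2. Independently for each $x\in K$, draw $\log_2\nu_x$ uniformly from $[0,\lambda+1]$. Take a Poisson process on $\mathcal R_x\times[0,\nu_x]$ whose intensity is $d$ times Lebesgue measure. We call the second coordinate *time*, and call a run *present* if some point carries it.
3. Return $(K,\rho)$ if, for every $x\in K$, the set $\mathcal S_x(\rho)\times[0,\nu_x]$ contains exactly one point, and that point carries $\rho_x$. If there is no such $\rho$, return nothing.

The processes may contain exponentially many points. The proof of Theorem 2 shows that only polynomially many need to be generated.

**Lemma 6.** *At most one tuple qualifies in step 3. If $\rho$ qualifies, then $w_\rho$ is the unique maximizer of $\sum_xw(x)$ over*

$$\mathcal P=\{w\in[-\Gamma,\Gamma]^K:\ w(x)\le L_\xi(w)\text{ for all }x\in K\text{ and all present }\xi\in\mathcal R_x\}.$$

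*The trial returns $(K,\rho)$ with probability $|\mathcal K|^{-1}d(\rho)\prod_x\varphi(r_x(\rho))$, where*

$$\varphi(r)=\frac{e^{-r}-e^{-2^{\lambda+1}r}}{(\lambda+1)\,r\ln2}\ \ge\ \frac1{3(\lambda+1)r}\qquad(2^{-\lambda}\le r\le1). \tag{7}$$

**Proof.** If $\rho$ qualifies, then $w_\rho\in\mathcal P$. Every $w\in\mathcal P$ satisfies $w(x)\le L_{\rho_x}(w)$ for all $x$, so iteration gives $w\le w_\rho$. Hence $w_\rho$ is the unique maximizer. It determines the sets $\mathcal S_x(\rho)$, and their unique points determine $\rho$.

Given $\nu_x$, the condition at $x$ has probability $\nu_xd(\rho_x)e^{-\nu_xr_x(\rho)}$. Integration against the density $1/((\lambda+1)\nu_x\ln2)$ on $[1,2^{\lambda+1}]$ gives the formula. The numerator in (7) is at least $e^{-1}-e^{-2}>(\ln2)/3$. ∎

**Theorem 2.** *There is a randomized algorithm that, given $k$, a CMDP with one constraint, $\Pi_f\ne\emptyset$ and hub number at most $k$, a product distribution $d$ with full support, and $\varepsilon\in(0,1)$, runs in time $I^{O(k)}\varepsilon^{-O(1)}$ and returns:*

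*(a) a number $\hat q$ with $\Pr(|\hat q-q|\le\varepsilon q)\ge1-\varepsilon$;*

*(b) a policy that is always feasible and whose law is within $\varepsilon$ of $d(\cdot\,|\,\Pi_f)$.*

**Proof.** *Ideal trials.* If a trial returns a proper pair, give it the weight

$$Z=|\mathcal K|\Big/\prod_x\varphi(r_x(\rho)).$$

Otherwise put $Z=0$. By Lemma 6, the expected weight given to each proper pair is $d(\rho)$, so $EZ=q$. By (6) and (7),

$$0\le Z\le Cq,\qquad C:=|\mathcal K|\,(3\lambda+3)^{2k}=I^{O(k)}.$$

Therefore $\operatorname{Var}Z\le Cq^2$. The average $\hat q$ of $M=\lceil64C/\varepsilon^4\rceil$ independent weights satisfies $E|\hat q-q|\le\varepsilon^2q/8$. Its relative error exceeds $\varepsilon/2$ with probability at most $\varepsilon/4$.

To sample, choose one of the trials with probability proportional to its weight, and draw the unspecified actions independently from $d$. If all weights vanish, return a minimum-cost policy. By Lemmas 2 and 5, the output law is within $\varepsilon/8$ of $d(\cdot\,|\,\Pi_f)$.

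*Reducing a trial to queries.* A query specifies $x\in K$ and a set

$$\mathcal S=\{\xi\in\mathcal R_x:L_\xi(w)\le z\}$$

with rational $w$ and $z$. Its answer is the two earliest points in $\mathcal S\times[0,\nu_x]$, or all the points there if there are fewer than two.

For rational $w$, each nonzero difference $L_\xi(w)-w(x)$ has absolute value at least $2^{-p}$, where $p$ is polynomial in $I$ and the length of $w$. A query with $z=w(x)-2^{-p}$ therefore finds a violated inequality of $\mathcal P$ at $x$, or shows that there is none. This gives a separation oracle for $\mathcal P$. The polytope is nonempty, since it contains $-\Gamma\mathbf 1$.

We use the following result (Grötschel et al., 1988, Theorem 6.4.9). Given a separation oracle for a nonempty rational polytope, a linear function can be maximized exactly in oracle time polynomial in the dimension, the length of the objective, and a bound on the length of each defining inequality.

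Compute a maximizer $w^*$, and query $\{\xi:L_\xi(w^*)\le w^*(x)\}$ for every $x$. If each answer is a single point, its run $\rho_x$ satisfies equality because $w^*\in\mathcal P$. Then $w_\rho=w^*$ and $\rho$ qualifies. Otherwise no tuple qualifies, by Lemma 6. A trial thus needs at most $Q=I^{O(1)}$ queries, each of polynomial length.

*Answering queries.* A query inspects the region $\mathcal S\times[0,t]$, where $t$ is the time of its second point, or $\nu_x$ if there is no second point. We store the inspected regions and the points found. By the memoryless property, conditional on the answers so far, the processes outside those regions are still Poisson with their original intensities.

For a new query, generate a fresh process on $\mathcal S\times[0,\nu_x]$ in time order. Its gaps are exponential with rate $d(\mathcal S)$, and its runs are drawn from $d(\cdot|\mathcal S)$. Discard points in previously inspected regions, and merge the others with the stored points in $\mathcal S\times[0,\nu_x]$. Stop at the second point or at time $\nu_x$. This gives the correct conditional law.

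A query stops no later than its second new point, so the region it newly inspects has expected intensity measure at most $2$. The expected number of points discarded in any query is therefore at most $2Q$. At most three other points are generated, including one beyond the stopping time.

All $M$ trials together generate at most $MQ(2Q+3)$ points in expectation. Abort, returning a minimum-cost policy, if the number exceeds

$$G=\lceil8MQ(2Q+3)/\varepsilon\rceil.$$

This has probability at most $\varepsilon/8$.

*Approximation.* Each $\mathcal S$ is the set of good runs of a thin system. Proposition 1, with accuracy $\eta$, estimates $d(\mathcal S)$ and samples from $d(\cdot|\mathcal S)$. Exponential laws whose rates differ by a factor $1\pm\eta$ are within $O(\eta)$ of each other. The approximate and exact simulations can therefore be coupled to agree except with probability $O(G\eta)$. Real random variables are generated to polynomially many bits, with negligible further error.

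Proposition 1 also estimates each $r_x(\rho)$, and we clip the estimate to $[2^{-\lambda},1]$. The numerator in (7) is bounded away from zero, and its derivative with respect to $\ln r$ is at most $2/e$ in absolute value. Hence all weights are obtained within a factor $1\pm O(k\eta)$, except with probability $O(kM\eta)$. Such errors change $\hat q$ by the same factor, and the sampling law by $O(k\eta)$.

Taking $\eta$ to be a sufficiently small constant multiple of $\varepsilon/(G+kM)$ proves both guarantees and the time bound. Properness is tested exactly, so the output is always feasible. ∎

The random search of Chang (2015) can now be run inside $\Pi_f$. Theorem 1 of that paper constructs, from any nonempty finite set of feasible policies, a feasible policy $\psi$ whose objective value is at least that of every member.

**Corollary 1.** *Under the assumptions of Theorem 2, suppose that $d(V_\delta^\pi\ge v\,|\,\Pi_f)\ge\alpha>0$. Draw $N$ policies independently with accuracy $\alpha/2$, and let $\psi$ be their multi-policy improvement. Then*

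$$\Pr(V_\delta^\psi<v)\le e^{-\alpha N/2},$$

*and the total time is $N\,I^{O(k)}\alpha^{-O(1)}$, however small $q$ is.*

**Proof.** Each sample has objective value at least $v$ with probability at least $\alpha/2$. ∎

## 5. Hardness when the number of hubs grows

Let $d$ be uniform. By *weak counting* we mean estimating $|\Pi_f|$ within a factor $2$ with probability at least $3/4$. By *weak sampling* we mean producing a law within $1/2$ of the uniform law on $\Pi_f$. The proof below uses the amplification idea of Jerrum et al. (1986).

**Theorem 3.** *Fix any rational $\beta\in(0,1)$.*

*(a) Unless NP = RP, neither weak task has a randomized polynomial-time algorithm, even for deterministic transitions and at most two actions per state, when $\delta$ is unrestricted.*

*(b) If either weak task can be performed in time $f(k)I^{O(1)}$ for hub number at most $k$, with $f$ computable, then the W[1]-complete Multicolored Clique problem has a randomized fixed-parameter algorithm.*

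**Proof.** Let $\mathcal F_1,\dots,\mathcal F_m$ be nonempty families of nonempty subsets of a finite set. Let $\tau$ be the minimum of $|S_1\cup\dots\cup S_m|$ over choices $S_i\in\mathcal F_i$. Put $c=\prod_i|\mathcal F_i|$ and $t=\lceil\log_2(8c)\rceil$.

For each element, create a chain of $t$ states leading to a common absorbing state of cost zero. Each chain state has two actions, of costs $0$ and $1$, and both advance along the chain.

Create also $m$ initial states, with $\delta$ uniform on them. The actions of the $i$th are the sets $S\in\mathcal F_i$. Action $S$ costs zero and moves to the start of the chain of a uniformly chosen element of $S$. Set $\kappa=0$.

A policy is feasible exactly when it uses only zero-cost actions on the chains of $S_1\cup\dots\cup S_m$. Thus

$$2^{-t\tau}/c\le q\le2^{-t\tau}.$$

Since $2^t\ge8c$, an estimate within a factor $2$ determines $\tau$.

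Feasible policies whose union is not minimum have mass at most $2^{-t(\tau+1)}\le q/8$. A weak sampler therefore finds a minimum union with probability at least $3/8$.

For (a), take one family $\{\{u\},\{v\}\}$ for each edge $uv$ of a graph. The transitions are deterministic, each state has at most two actions, and $\tau$ is the vertex cover number. Either algorithm would give NP $\subseteq$ BPP, and hence NP = RP.

For (b), Multicolored Clique asks whether a graph with vertex classes $U_1,\dots,U_p$ has a clique meeting every class. It is W[1]-complete in $p$ (Fellows et al., 2009). We may assume $p\ge2$ and that every two classes are joined by an edge. For each pair of classes, take the family of edges between them. Then $\tau=p$ exactly when such a clique exists. For any policy, the $\binom p2$ initial states and their successors form a hub set of size at most $3\binom p2$. ∎

## 6. Concluding remarks

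For one constraint and a bounded hub number, the rarity of feasible policies does not prevent them from being sampled in polynomial time. This class still contains the knapsack problem, so exact optimization over it remains NP-hard.

The polynomial degrees in Theorem 2 are large, and we make no claim of practical efficiency. The theorem also gives no polynomial bound for models such as controlled birth–death queues, whose hub number can grow with $n$. Theorem 1 does apply to them, and we leave open whether their feasible policies can be sampled in polynomial time.

## References

Aldous, D., & Vazirani, U. (1994). "Go with the winners" algorithms. In *Proc. 35th FOCS*.

Arenas, M., Croquevielle, L. A., Jayaram, R., & Riveros, C. (2021). #NFA admits an FPRAS: Efficient enumeration, counting, and uniform generation for logspace classes. *Journal of the ACM*, 68(6).

Chang, H. S. (2014). An exact iterative search algorithm for constrained Markov decision processes. *Automatica*, 50, 1531–1534.

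Chang, H. S. (2015). Random search for constrained Markov decision processes with multi-policy improvement. *Automatica*, 58, 127–130.

Clarkson, K. L., & Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4, 387–421.

Delgrange, F., Katoen, J.-P., Quatmann, T., & Randour, M. (2020). Simple strategies in multi-objective MDPs. In *Proc. TACAS*.

Dyer, M. (2003). Approximate counting by dynamic programming. In *Proc. 35th STOC*.

Esary, J. D., Proschan, F., & Walkup, D. W. (1967). Association of random variables, with applications. *Annals of Mathematical Statistics*, 38, 1466–1474.

Fearnhead, P., & Clifford, P. (2003). On-line inference for hidden Markov models via particle filters. *Journal of the Royal Statistical Society B*, 65, 887–899.

Feinberg, E. A. (2000). Constrained discounted Markov decision processes and Hamiltonian cycles. *Mathematics of Operations Research*, 25, 130–140.

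Fellows, M. R., Hermelin, D., Rosamond, F., & Vialette, S. (2009). On the parameterized complexity of multiple-interval graph problems. *Theoretical Computer Science*, 410, 53–61.

Feng, W., & Guo, H. (2024). An FPRAS for two terminal reliability in directed acyclic graphs. In *Proc. 51st ICALP*.

Gärtner, B., Morris, W. D., & Rüst, L. (2008). Unique sink orientations of grids. *Algorithmica*, 51, 200–235.

Gopalan, P., Klivans, A., Meka, R., Štefankovič, D., Vempala, S., & Vigoda, E. (2011). An FPTAS for #Knapsack and related counting problems. In *Proc. 52nd FOCS*.

Grötschel, M., Lovász, L., & Schrijver, A. (1988). *Geometric algorithms and combinatorial optimization*. Springer.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56, 13–20.

Jerrum, M. R., Valiant, L. G., & Vazirani, V. V. (1986). Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 43, 169–188.

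Kempe, D., Kleinberg, J., & Tardos, É. (2003). Maximizing the spread of influence through a social network. In *Proc. 9th KDD*.

McMahan, J. (2024). Deterministic policies for constrained reinforcement learning in polynomial time. arXiv:2405.14183.

Mihalák, M., Šrámek, R., & Widmayer, P. (2016). Approximately counting approximately-shortest paths in directed acyclic graphs. *Theory of Computing Systems*, 58, 45–59.

Morris, B., & Sinclair, A. (2004). Random walks on truncated cubes and sampling 0-1 knapsack solutions. *SIAM Journal on Computing*, 34, 195–226.
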